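# Nonconvergence and Uncomputability in the Estimation of Probabilistic Grammars from Infinite Sentence Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Corazza and Satta proposed to train a probabilistic context-free grammar on a distribution over infinitely many sentences by minimizing the cross-entropy, and gave an expectation-maximization iteration for this purpose. We show that the iteration and the estimator can both fail when the distribution is specified by a deterministic finite automaton with rational probabilities. We use a single right-linear grammar with 20 nonterminals, which is equivalent to a Hidden Markov Model with a sparse topology and no silent transitions. On one such distribution, the iteration fails to converge from *every* starting point with positive rule probabilities. The cross-entropy tends to its global minimum, while one rule probability falls below 0.01 and rises above 0.99 infinitely often. Furthermore, no algorithm that receives such a distribution can always approximate the rule probabilities of some optimal grammar with error below 1/2, although the minimal cross-entropy can be approximated to any precision. The distributions involved cannot be generated exactly by the grammar. Both results rest on a construction that lets the input distribution program the cross-entropy function while all rule probabilities remain free.

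**Index Terms**—Probabilistic context-free grammars, cross-entropy, expectation-maximization methods, Baum-Welch algorithm, Hidden Markov Models, computability.

## 1 Introduction

Probabilistic context-free grammars (PCFGs), and their finite-state specializations known as Hidden Markov Models (HMMs), assign probabilities to sentences through unobserved derivations. Besides being trained on corpora, they serve as compact substitutes for larger statistical models. In the latter use, the training data is a whole distribution, usually with infinite support.

Corazza and Satta [1] developed a theory for this setting. For a distribution over trees, they expressed the grammar of minimal cross-entropy in closed form. For a distribution over sentences, they derived a system of nonlinear equations and proposed to solve it by a generalization of the expectation-maximization (EM) method [2], [3]. They proved that this iteration never increases the cross-entropy, and inferred that it converges to a local solution. Monotonicity, however, only gives convergence of the cross-entropy values. Two basic questions remain:

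- Do the grammars produced by the iteration converge?
- Can an optimal grammar be approximated by any method at all?

In this paper, we answer both questions in the negative. We use one fixed right-linear grammar $G$, and *finite-state sources*, that is, distributions given by deterministic probabilistic automata with rational probabilities.

Our first result (Theorem 2) is a finite-state source on which the iteration converges from no starting point with positive rule probabilities. The cross-entropy always tends to its global minimum, but one rule probability swings forever across almost the whole unit interval. The probability of a sentence in the support of the source also fails to converge.

Our second result (Theorem 3) is that no algorithm can always compute, from a finite-state source, the rule probabilities of an optimal grammar with error below 1/2. This holds even if the algorithm may choose among several optima. It follows that, for sources with a unique optimum, no computable sample size guarantees that maximum-likelihood estimates are likely to be near that optimum (Corollary 4). These statements concern the optimal grammars: the optimal *value* can be approximated. In all our examples, the source is one that $G$ cannot generate exactly.

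The main obstacle is that we cannot choose the weights of the model, since the estimator adjusts every rule probability. We overcome it with a family of highly ambiguous sentences, each of which uses all but six rules the same number of times in all of its derivations. The source can then prescribe exactly how the cross-entropy depends on the six remaining rules (Theorem 1).

Earlier work on the training of one model on another obtains optimal solutions for unambiguous finite-state targets [4], and also treats backoff models [5] and stationary HMMs [6]. The classical theory of EM gives convergence of the iterates only under additional hypotheses, such as isolated stationary points [7]. The standard counterexamples use a generalized EM step [8] or a maximization step with several solutions [9]; our step is exact and has a unique solution. Positive results are known for the Baum-Welch algorithm near the true parameters [10], for recursive estimation of HMMs with an analytic likelihood [11], and recently for univariate Gaussian mixtures [12]. We know of no published example in which the Baum-Welch iteration fails to converge from every positive starting point.

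On the computational side, the training of probabilistic automata on finite samples is NP-hard [13], but it is a polynomial optimization problem and is therefore computable. Threshold problems are undecidable for several distances between PCFGs [14] and for the total variation distance between HMMs [15]. In those problems, all probabilities are part of the input, and nothing is estimated.

The paper is organized as follows. Section 2 fixes the notation. Section 3 introduces the grammar and shows how a source programs it. Section 4 proves nonconvergence, and Section 5 proves uncomputability. Sections 6 and 7 draw consequences for finite samples and for HMMs. Section 8 concludes.

## 2 Preliminaries

A *right-linear grammar* has rules of the forms $A\to wB$ and $A\to w$, where $A,B$ are nonterminals and $w$ is a nonempty terminal string. A *parameter vector* $\theta$ assigns probabilities to the rules, summing to one for each left-hand side. It is *positive* if no entry is zero. Distances between parameter vectors are taken in the maximum norm.

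As in [1], $f(A\to\alpha,t)$ is the number of occurrences of a rule in a derivation $t$. The weight $p_\theta(t)$ is the product of the probabilities of these occurrences, and $p_\theta(w)$ is the total weight of the derivations of $w$.

A *finite-state source* is a distribution over finite strings generated by a deterministic automaton with rational transition and stopping probabilities, which stops with probability one. Its length distribution has an exponential tail, and its expected letter counts are computable rationals.

We will also specify sources by deterministic automata with nonnegative rational weights and finite, positive total mass. These are normalized in the usual way. After useless states are removed, the mass $m(q)$ of the strings accepted from each state $q$ is found from a linear system. The weight of a transition from $q$ to $q'$ is then multiplied by $m(q')/m(q)$, and the stopping weight of $q$ is divided by $m(q)$.

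The *cross-entropy* between a source $p_C$ and the grammar is

$$H(p_C\|p_\theta)=-\sum_w p_C(w)\ln p_\theta(w). \tag{1}$$

A vector that minimizes (1) is called *optimal*. The iteration of [1, Section 6] maps $\theta$ to $\hat\theta$, where

$$\hat\theta(A\to\alpha)=\frac{c(A\to\alpha)}{c(A)},\qquad c(A\to\alpha)=E_{p_C}E_{p_\theta(\cdot|w)}f(A\to\alpha,t), \tag{2}$$

and $c(A)=\sum_\alpha c(A\to\alpha)$. The ratio $p_{\hat\theta}(w)/p_\theta(w)$ is the conditional expectation of $p_{\hat\theta}(t)/p_\theta(t)$ given $w$. Jensen's inequality therefore gives, for positive $\theta$ and $\hat\theta$,

$$H(p_C\|p_\theta)-H(p_C\|p_{\hat\theta})\ \ge\ \sum_A c(A)\sum_\alpha\hat\theta(A\to\alpha)\ln\frac{\hat\theta(A\to\alpha)}{\theta(A\to\alpha)}. \tag{3}$$

By Pinsker's inequality [16], each inner sum is at least twice the square of the largest change in the probability of a rule of $A$.

## 3 A Grammar with Programmable Cross-Entropy

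The grammar $G$ has terminals $\mathtt r,\mathtt g,\mathtt d,\mathtt u,\mathtt v,\mathtt k,\mathtt e$ and nonterminals $X_0,\dots,X_{15},Y,Z_1,Z_2,Z_3$. The start symbol is $X_0$, and the subscripts of $X$ are taken modulo 16. With $U=\mathtt u^{16}$ and $V=\mathtt v^{16}$, the rules are

$$\begin{aligned}
&X_i\to aX_{i+1} &&(0\le i\le15,\ a\in\{\mathtt r,\mathtt g,\mathtt d,\mathtt u,\mathtt v\}),\\
&X_i\to\mathtt kX_{i+1},\quad X_{15}\to\mathtt kX_1 &&(1\le i\le14),\\
&X_{15}\to\mathtt gY,\quad Y\to\mathtt rY,\quad Y\to\mathtt dX_1,\quad X_0\to\mathtt e,\\
&Y\to U^jVZ_j &&(1\le j\le3),\\
&Z_j\to UVY,\quad Z_j\to VUY &&(1\le j\le3).
\end{aligned} \tag{4}$$

The rules in the first two lines are the *ring rules*. Those in the last line are the *choice rules*, and their probabilities are written $z_j$ and $\bar z_j=1-z_j$, respectively. All rules other than the choice rules are *ordinary*, and $\xi$ is the vector of their probabilities. Thus $\theta=(\xi,\mathbf z)$, where $\mathbf z\in[0,1]^3$ varies independently of $\xi$.

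A *program* consists of

1. a finite alphabet $\Delta$;
2. for each $b\in\Delta$, a matrix $M_b$ with rows and columns $0,\dots,7$, whose entries are polynomials in the $z_j$ and $\bar z_j$ with nonnegative rational coefficients; and
3. a finite-state source $\pi$ over $\Delta^+$.

For $\omega=b_1\cdots b_n$, let $Q_\omega=(M_{b_1}\cdots M_{b_n})[0,0]$. We require $Q_\omega$ to be a nonzero polynomial whenever $\pi(\omega)>0$. The *objective* of the program is

$$F(\mathbf z)=\sum_\omega\pi(\omega)\ln Q_\omega(\mathbf z), \tag{5}$$

which may be $-\infty$ on the boundary of the cube.

**Theorem 1.** *From a program one can compute a finite-state source $p_C$, a positive rational vector $\xi^\circ$, and a rational $\eta>0$ with the following properties.*

*(a) $H(p_C\|p_\theta)=B(\xi)-F(\mathbf z)$, where the function $B$ has a finite minimum, attained only at $\xi^\circ$.*

*(b) Iteration (2) maps every positive $(\xi,\mathbf z)$ to the positive vector $(\xi^\circ,\hat{\mathbf z})$, where*

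$$\hat z_j=z_j+\eta\,z_j(1-z_j)\frac{\partial F}{\partial z_j}. \tag{6}$$

*(c) The source $p_C$ is the image of $\pi$ under an injective map $h$. For $\pi(\omega)>0$, the probability $p_\theta(h(\omega))$ is the product of $Q_\omega(\mathbf z)$, a monomial in $\xi$, and a positive constant.*

We start the proof by normalizing the program. Multiply all matrices by a common integer, and multiply their terms by suitable powers of the sums $z_j+\bar z_j$. We may then assume that each entry is a sum, with repetitions, of monomials having the same degree $m\ge1$ in each of the three pairs $(z_j,\bar z_j)$. On the cube, this multiplies each $Q_\omega$ by a constant and adds a finite constant to $F$.

Up to (10) below, we treat all rule probabilities as independent indeterminates. Write $a_i$ for the probability of the ring rule of $X_i$ with terminal $a$, and $\Pi_a$ for the product of all the $a_i$. Two observations drive the construction:

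- For $a\ne\mathtt k$, generating $a^{16}$ by ring rules leads from any $X_i$ back to $X_i$, with weight $\Pi_a$.
- Generating $\mathtt k^{15}$ does the same with weight $\Pi_{\mathtt k}$, except that it is impossible from $X_0$.

We now define two kinds of terminal strings. The first is

$$\mathrm{clear}(i)=\mathtt r^{16-i}\,\mathtt k^{15}\,\mathtt r^i. \tag{7}$$

It cannot be generated from $X_i$. From any other $X_s$, it leads back to $X_s$ with weight $\Pi_{\mathtt r}\Pi_{\mathtt k}$.

For the second, let $\mu$ be a monomial of degree $m$ in each pair. Form a string $\langle\mu\rangle$ by concatenating $U^jVUV$ for each factor $z_j$ of $\mu$, and $U^jVVU$ for each factor $\bar z_j$. The numbers of blocks $U$ and $V$ do not depend on $\mu$. From $Y$ there is exactly one way to generate $\langle\mu\rangle$. It ends in $Y$ and has weight $\nu\mu$, where $\nu=\prod_j\theta(Y\to U^jVZ_j)^m$. For distinct $i,j\in\{0,\dots,15\}$, let

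$$\mathrm{add}(i,j,\mu)=\mathtt r^{16-i}\,\mathtt g^{16}\,\langle\mu\rangle\,\mathtt r^{16+i-j}\,\mathtt d^{16}\,\mathtt r^j. \tag{8}$$

Consider the ways of generating (8) from some $X_s$. If only ring rules are used, we return to $X_s$. The three runs of $\mathtt r$ together make two full turns, so the weight is a monomial $\Gamma$ independent of $s,i,j,\mu$.

Otherwise, the rule $X_{15}\to\mathtt gY$ is used. It must generate the last $\mathtt g$, because no rule of $Y$ begins with $\mathtt g$. This forces $s=i$. The derivation then generates $\langle\mu\rangle\mathtt r^{16+i-j}$ from $Y$, reenters the ring on the first $\mathtt d$, and ends in $X_j$. We call this a *jump*. With $\kappa=\theta(Y\to\mathtt rY)$, its weight is

$$(\mathtt r_i\cdots\mathtt r_{15})(\mathtt g_0\cdots\mathtt g_{14})\,\theta(X_{15}\to\mathtt gY)\,\nu\mu\,\kappa^{16+i-j}\,\theta(Y\to\mathtt dX_1)\,(\mathtt d_1\cdots\mathtt d_{15})(\mathtt r_0\cdots\mathtt r_{j-1}).$$

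Setting $\varphi_i=\kappa^{-i}\mathtt r_0\cdots\mathtt r_{i-1}$, with $\varphi_0=1$, we can rewrite this weight as

$$\Gamma\,\gamma\,\mu\,\varphi_j/\varphi_i, \tag{9}$$

where $\gamma$ is a quotient of monomials in $\xi$ that does not depend on $i,j,\mu$.

After a prefix $w$, let *register* $R_i$ hold the total weight of the partial derivations $X_0\Rightarrow^*wX_i$, divided by $\varphi_i$. Initially $R_0=1$ and all other registers are zero. We have shown that, up to a monomial in $\xi$ that multiplies all registers alike,

- $\mathrm{clear}(i)$ performs $R_i\leftarrow0$, and
- $\mathrm{add}(i,j,\mu)$ performs $R_j\leftarrow R_j+\gamma\mu R_i$.

Let $W=\prod_j(z_j+\bar z_j)^m$. If $b$ is the $\ell$th letter of $\Delta$, define $h(b)$ as the concatenation of the following strings, where monomials are listed with their repetitions:

1. the label $\mathtt r^{16\ell}U$, which only contributes a common factor;
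2. $\mathrm{add}(i,8+j,\mu)$ for all $i,j<8$ and all monomials $\mu$ of $M_b[i,j]$;
3. $\mathrm{clear}(0),\dots,\mathrm{clear}(7)$;
4. $\mathrm{add}(8+j,j,\mu)$ for all $j<8$ and all monomials $\mu$ of $W$;
5. $\mathrm{clear}(8),\dots,\mathrm{clear}(15)$.

If the upper eight registers are zero before $h(b)$, they are zero afterwards. The row vector $(R_0,\dots,R_7)$ is multiplied by $\gamma^2WM_b$ and by a monomial in $\xi$ that depends only on $b$. For $\omega=b_1\cdots b_n$, put $h(\omega)=h(b_1)\cdots h(b_n)\mathtt e$. Then

$$p_\theta(h(\omega))=\xi^{N(\omega)}\,W^nQ_\omega. \tag{10}$$

Here the integer vector of exponents $N(\omega)$ is a constant plus one contribution for each letter of $\omega$.

Let $\pi(\omega)>0$. The left-hand side of (10) is a sum of monomials, one for each derivation, with no cancellation. Hence *every* derivation of $h(\omega)$ uses the ordinary rules with multiplicities $N(\omega)$, and expands each $Z_j$ exactly $2mn$ times. All entries of $N(\omega)$ are positive. Indeed, a derivation passes through a clear, jumps in exactly one add of step 4 for each letter, stays on the ring in the others, and ends with $\mathtt e$.

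Define $p_C(h(\omega))=\pi(\omega)$. Because of the labels, the strings $h(b)$ and $\mathtt e$ form a prefix code. At each state of the automaton for $\pi$, replace the outgoing transitions and the stopping decision by the prefix tree of their codes, with the corresponding conditional probabilities. This shows that $p_C$ is a finite-state source. Since $W=1$ on the cube, (10) proves (c).

Taking expected logarithms in (10) gives the decomposition in (a). Up to an additive constant, $B(\xi)$ is $-\ln\xi^{\bar N}$, where $\bar N=E_\pi N(\omega)$ is positive, rational, and computable. By the information inequality, its unique minimizer $\xi^\circ$ is obtained by normalizing $\bar N$ for each left-hand side. This is the estimator of [1, Section 3]. It is also what (2) assigns to the ordinary rules, whatever the positive vector $\theta$.

It remains to compute the update of $z_j$. Let $\tilde Q=W^nQ_\omega$, and let $D$ and $\bar D$ be the partial derivatives of $\ln\tilde Q$ in the independent variables $z_j$ and $\bar z_j$. Given $h(\omega)$, the expected counts of the two rules of $Z_j$ are $z_jD$ and $\bar z_j\bar D$. Both are positive because of the factor $W$, and their sum is $2mn$. Putting $\bar z_j=1-z_j$, we obtain

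$$z_jD=2mn\,z_j+z_j(1-z_j)(D-\bar D). \tag{11}$$

The difference $D-\bar D$ is the derivative of $\ln Q_\omega$ in $z_j$ on the cube. It is $O(n)$, locally uniformly in the interior, so (5) may be differentiated term by term. Averaging (11) gives (6), with $1/\eta=c(Z_j)=2mE_\pi|\omega|$. This completes the proof of Theorem 1.

That an EM step is a rescaled gradient step is well known [17]. The point of Theorem 1 is that, for one grammar, the source can select any objective of the form (5).

## 4 Nonconvergence of the Iterative Method

In this section, we prove our first main result.

**Theorem 2.** *For every $\delta\in(0,1/2)$, there are a finite-state source $p_C$ and a sentence $w$ with $p_C(w)>0$ such that the following holds. For every positive starting vector $\theta_0$ of $G$, the iterates $\theta_k$ of (2) satisfy:*

*(a) $H(p_C\|p_{\theta_k})$ tends to the global minimum of the cross-entropy;*

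*(b) the probability of $Z_1\to UVY$ is below $\delta$ infinitely often and above $1-\delta$ infinitely often;*

*(c) $p_{\theta_k}(w)$ does not converge.*

Write $(x,y,z)$ for $(z_1,z_2,z_3)$. The idea is to drive $y$ to zero through an infinite sequence of barriers. An even barrier opens only when $x$ is close to 1, and an odd one only when $x$ is close to 0. While $y$ waits at a barrier, $x$ is pushed in the direction that opens it.

Gradient descent is known to fail to converge along winding valleys of smooth, nonanalytic functions [18]. Our task is to produce such a valley from logarithms of polynomials with nonnegative coefficients. We do so with a sum over geometrically spaced scales, of the kind that causes log-periodic singularities in products of random matrices [19].

### 4.1 The Source

For $\tau\ge0$ and $0\le s\le1$, let

$$P(\tau,s)=1+\tau+s\sum_{i=2}^6\frac{\tau^i}{i!}+\frac{\tau^7}{7!}.$$

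Then $1\le P\le e^\tau$. Define

$$\psi=\frac{\partial\ln P}{\partial\tau}-1=\frac{(1-s)(\tau^6/6!-\tau)-\tau^7/7!}{P},\qquad \zeta=\frac{\partial\ln P}{\partial s}. \tag{12}$$

These formulas, together with $0\le\tau\,\partial P/\partial\tau\le7P$, give a constant $K\ge1$ such that

$$\begin{gathered}
|\psi|\le K\min(1,\tau),\qquad \psi(\tau,1)\le0,\qquad -1\le\psi\le-\tfrac12\ \text{ for }\tau\ge14,\\
0<\zeta\le K\min(1,\tau^2)\ \text{ for }\tau>0.
\end{gathered} \tag{13}$$

We also claim that $\psi>0$ on $[5,6]\times[0,1/20]$. There, $\psi$ has the sign of $(1-s)(1-720/\tau^5)-\tau/7$, which is decreasing in $s$ and concave in $\tau$. For $s=1/20$, this expression exceeds $0.016$ at $\tau=5$ and $0.004$ at $\tau=6$, which proves the claim. Fix a rational $\sigma\in(0,1/2]$ such that

$$\psi\ge3\sigma\quad\text{on }[5,6]\times[0,1/20]. \tag{14}$$

Choose an integer $J$ with $39(1-\delta)^J\le1$, and let $\chi(x)=(x+39x^J)/40$. On $[0,1]$ we have $1/40\le\chi'\le J$, $\chi(0)=0$, and $\chi(1)=1$. Moreover, $\chi(x)\le1/20$ for $x\le1-\delta$. Put

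$$s_n=\chi(x)\ \text{ for even }n,\qquad s_n=\chi(1-x)\ \text{ for odd }n.$$

Let $\Lambda$ be a large integer, to be fixed below. With $\rho=\sigma/\Lambda$ and $c=1/(1-\sigma)$, define

$$\Phi(x,y)=\sum_{n\ge0}\rho^n\ln P(\Lambda^ny,s_n)+c\ln(1-y),\qquad \Psi(v)=\ln v+3\ln(2-v). \tag{15}$$

We now give a program whose objective $F$ is a positive multiple of

$$\Phi(x,y)+\Psi(v),\qquad v=(1+x)z. \tag{16}$$

It has letters $b,a,b_0,b_1$, with the following matrices, in which unspecified entries are zero:

- Row 0 of $M_b$ consists of ones.
- $M_a$ is diagonal, with entries $1,\Lambda,\dots,\Lambda^7$.
- For $o\in\{0,1\}$, the entry $M_{b_o}[i,0]$ is the term of degree $i$ in $y$ of $P(y,s_o)$.

The string $ba^nb_{n\bmod2}$ has polynomial $P(\Lambda^ny,s_n)$, and we give it weight $\rho^n$. We add four strings, each consisting of one new letter. Their polynomials are

$$\bar y,\qquad 1+x,\qquad z,\qquad 2\bar z+\bar xz=2-v,$$

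and their weights are $c,1,1,3$. Normalizing the weights gives a finite-state source $\pi$ with the required objective. Let $p_C$ be the source provided by Theorem 1.

### 4.2 The Barriers

From $P\le e^\tau$ and $\sum_n\sigma^n=c$, we obtain

$$\Phi(x,y)\le c\,(y+\ln(1-y))\le-y^2/2,\qquad \Phi(x,0)=0. \tag{17}$$

The function $\Psi$ has its only critical point, a maximum, at $v=1/2$. Hence $F$ is maximal exactly where $y=0$ and $v=1/2$.

The derivatives of $\Phi$ are

$$\Phi_y=\sum_{n\ge0}\sigma^n\psi(\Lambda^ny,s_n)-\frac{cy}{1-y},\qquad
\Phi_x=\sum_{n\ge0}\rho^n\,\frac{ds_n}{dx}\,\zeta(\Lambda^ny,s_n). \tag{18}$$

By (13), both series converge uniformly. Thus $\Phi$ is continuously differentiable on $[0,1]\times[0,1)$, and $\Phi_y(x,0)=0$.

For $0<y<1$, the *level* of $y$ is the largest $n\ge0$ with $\Lambda^ny\le14$. We show that, for sufficiently large $\Lambda$, the following two statements hold for all $x\in[0,1]$.

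**(I)** If $y$ has level $n$ and $\Phi_y=0$, then $s_n<1$ and $(-1)^n\Phi_x>0$.

**(II)** If $n\ge1$, $\Lambda^ny\in[5,6]$, and $s_n\le1/20$, then $\Phi_y>0$.

Let $y$ have level $n$, and put $\tau=\Lambda^ny$. We estimate the parts of $\sigma^{-n}\Phi_y$ other than $\psi(\tau,s_n)$.

- The terms of index greater than $n$ have first argument above 14. Their sum lies in $[-2\sigma,-\sigma/2]$.
- The terms of index less than $n$ have total absolute value at most $14K\sum_{j\ge1}(\sigma\Lambda)^{-j}$. For large $\Lambda$, this is at most $\sigma/4$.
- The last term is negative. If $n\ge1$ and $\Lambda$ is large, then $y\le1/2$, and its absolute value is at most $56(\sigma\Lambda)^{-n}\le\sigma/4$.

Consequently,

$$\sigma^{-n}\Phi_y\le\psi(\tau,s_n)-\sigma/4\quad(n\ge0),\qquad
\sigma^{-n}\Phi_y>\psi(\tau,s_n)-3\sigma\quad(n\ge1). \tag{19}$$

In (II), the level of $y$ is $n$, since $5\Lambda>14$. So (II) follows from (14) and (19).

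In (I), inequality (19) gives $\psi(\tau,s_n)\ge\sigma/4$. By (13), this implies $s_n<1$ and $\tau\ge\sigma/(4K)$. Let $\zeta_0>0$ be the minimum of $\zeta$ on $[\sigma/(4K),14]\times[0,1]$; it does not depend on $\Lambda$. Separating the term of index $n$ in $\Phi_x$, and using $\rho\Lambda^2=\sigma\Lambda$, we get

$$(-1)^n\rho^{-n}\Phi_x\ \ge\ \frac{\zeta_0}{40}-JK\sum_{j\ge1}\Big((\sigma/\Lambda)^j+196\,(\sigma\Lambda)^{-j}\Big). \tag{20}$$

For large $\Lambda$, the right-hand side is positive, which proves (I). None of the conditions on $\Lambda$ depends on $n$, $x$, or $y$. We fix a value that meets them all.

### 4.3 The Iterates

Take any positive $\theta_0$. By Theorem 1, we have $\xi=\xi^\circ$ from the first step on, and the points $(x_k,y_k,z_k)$ stay in the open cube and follow (6).

By (3), $F$ is nondecreasing along the iterates, and it is bounded above. Since $c(Z_j)=1/\eta$ is constant, (3) also shows that the steps tend to zero. The set $\Omega$ of limit points of a bounded sequence whose steps tend to zero is compact and connected.

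Both $\Phi$ and $\Psi$ are bounded above, so both are bounded below along the iterates. Hence $y<1$ and $0<v<2$ on $\Omega$, and the derivatives of $F$ are continuous near $\Omega$. Passing to the limit in (6) gives

$$x(1-x)F_x=y(1-y)F_y=z(1-z)F_z=0\quad\text{on }\Omega. \tag{21}$$

We first show that $v=1/2$ on $\Omega$. Since $z>0$ there, (21) leaves the alternatives $z=1$ and $v=1/2$. These are disjoint closed conditions, so one of them holds on all of $\Omega$. If it is the first, then $z_k\to1$, and eventually $\Psi'(v_k)<0$. By (6), $z_k$ is then eventually decreasing, which is impossible because $z_k<1$. Therefore $v=1/2$ on $\Omega$, and $F_x$ is there a positive multiple of $\Phi_x$.

Next, we show that $\Omega$ contains a point with $y=0$. Suppose it does not. Then $\Phi_y=0$ on $\Omega$. By (I), $F_x\ne0$, and so (21) gives $x\in\{0,1\}$. The condition $s_n<1$ excludes $x=1$ at even levels and $x=0$ at odd levels. Thus $F_x>0$ at the points of $\Omega$ with $x=0$, and $F_x<0$ at those with $x=1$. By connectedness, $x_k$ converges to one endpoint of $[0,1]$. By continuity and (6), it eventually moves away from that endpoint at every step, a contradiction.

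So $\Omega$ contains a global maximizer of $F$. By monotonicity, $F$ tends to its maximum, which proves (a). By (17), $y_k\to0$.

Since $\Phi_y$ is continuous and vanishes for $y=0$, relation (6) gives $y_{k+1}/y_k\to1$. For large $n$, let $k=k(n)$ be the last index with $y_k\ge5\Lambda^{-n}$. All $y_k$ are positive, so $k(n)\to\infty$. We have

$$y_{k+1}<5\Lambda^{-n}\le y_k.$$

It follows that $\Phi_y(x_k,y_k)<0$ and, for large $n$, that $\Lambda^ny_k\in[5,6]$. By (II), $s_n>1/20$ at this iterate. Therefore $x_{k(n)}>1-\delta$ for all large even $n$, and $x_{k(n)}<\delta$ for all large odd $n$. This proves (b).

Finally, let $w$ be the code of the string with polynomial $1+x$. For $k\ge1$, Theorem 1(c) shows that $p_{\theta_k}(w)$ is a fixed positive multiple of $1+x_k$. This proves (c), and completes the proof of Theorem 2.

## 5 Uncomputability of the Estimator

We now turn from iteration (2) to arbitrary algorithms. We use deterministic two-counter machines that start with empty counters in a nonhalting state and have two halting states, called *outputs* 0 and 1. Each instruction either increments a counter, or decrements it if it is positive and takes a different branch if it is zero.

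Such machines effectively simulate Turing machines [20]. Their halting problem is therefore undecidable, and their outputs are *recursively inseparable* [21]: no algorithm terminates on all machines and returns $o$ whenever the machine halts with output $o$.

**Theorem 3.** *From a two-counter machine, one can compute a finite-state source and two rational parameter vectors $\theta^0,\theta^1$ of $G$, both of finite cross-entropy, with $z_1=o$ in $\theta^o$. If the machine halts with output $o$, then $\theta^o$ is the only optimal vector. If it does not halt, the optimal vectors are exactly $\theta^0$ and $\theta^1$.*

*Consequently, no algorithm returns, for every finite-state source supported on the language of $G$, a rational vector at distance less than $1/2$ from some optimal vector. It is also undecidable whether a given rational vector is optimal, and whether the optimal vector is unique.*

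The second paragraph follows from the first. Rounding the coordinate $z_1$ of an approximate optimum would separate the two outputs. Also, the machine fails to halt exactly when both $\theta^0$ and $\theta^1$ are optimal.

To prove the first paragraph, we use Minsky's encoding of two counters $i,j$ by the integer $2^i3^j$. A weighted automaton compares adjacent blocks of a string, a technique familiar from undecidability proofs such as [22]. The logarithm in (1) requires a further step, in which finite differences make all incorrect computations cancel exactly.

### 5.1 Encoding of Computations

A *trace* is a string

$$\beta=\ \vdash u_1\#u_2\#\cdots u_k\#\dashv,\qquad u_j\in\{a,b\}^*,$$

where $u_1$ contains no $a$ and $u_k$ contains no $b$. Writing $|u|_a$ for the number of occurrences of $a$ in $u$, we call $\beta$ *balanced* if $|u_j|_b=|u_{j+1}|_a$ for all $j<k$.

For $o\in\{0,1\}$, let $L_o$ consist of the traces of the following form. The first block is $b$ and the last is in $a^+$. The blocks in between follow a path in the control graph of the machine, from the initial state to output $o$. A step on the counter associated with the prime $\ell\in\{2,3\}$ contributes, for an arbitrary $i\ge1$,

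- $(ab^\ell)^i$ if it is an increment;
- $(a^\ell b)^i$ if it is a decrement;
- $(ab)^i$, with $i$ not divisible by $\ell$, if it is a zero branch.

The languages $L_0$ and $L_1$ are regular. They are disjoint, since the blocks determine the path. In each intermediate block, the numbers of $a$ and $b$ are related as the encoded counters are before and after the step. Hence $L_0\cup L_1$ contains a balanced trace exactly when the machine halts. That trace is then unique, and lies in $L_o$ for the output $o$. To make the union nonempty in all cases, we add the unbalanced trace $\vdash b\#aa\#\dashv$ to $L_0$.

The *sites* of a trace are the symbol $\vdash$ and all occurrences of $a$ and $b$, numbered $1,\dots,n$ from the left. Each site $i$ has an integer *slack* $c_i$:

- The slack of $\vdash$ is 1.
- The slack of an $a$ in $u_j$ is $|u_{j-1}|_b$ minus the number of $a$ to its left in $u_j$.
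- The slack of a $b$ in $u_j$ is $|u_{j+1}|_a$ minus the number of $b$ to its right in $u_j$.

In a balanced trace, all slacks are positive. In an unbalanced trace, some slack is zero. Indeed, if $|u_{j+1}|_a>|u_j|_b$, then occurrence number $|u_j|_b+1$ of $a$ in $u_{j+1}$ has slack zero. The opposite inequality is symmetric.

A *marked trace* $(\beta,\epsilon)$ attaches a bit $\epsilon_i$ to each site. It is a string over an alphabet of eight letters. Define

$$T(\beta,\epsilon)=\sum_{i=1}^n2^{\epsilon_ic_i}.$$

Let $|\epsilon|$ be the number of ones in $\epsilon$. Applying the fundamental theorem of calculus in each variable of $\ln(y_1+\dots+y_n)$, we get

$$\sum_{\epsilon\in\{0,1\}^n}(-1)^{|\epsilon|}\ln T(\beta,\epsilon)=-I(\beta),\qquad
I(\beta)=\int_1^{2^{c_1}}\!\!\cdots\int_1^{2^{c_n}}\frac{(n-1)!\;dy_n\cdots dy_1}{(y_1+\dots+y_n)^n}. \tag{22}$$

If $\beta$ is balanced, then $I(\beta)>0$. Otherwise, one interval of integration is a single point, and $I(\beta)=0$.

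### 5.2 The Source

Let $T'(\beta,\epsilon)$ be the value of $T$ after the bit $\epsilon_1$ is flipped. We give a program in which a marked trace has polynomial

$$Q_{(\beta,\epsilon)}=z_2z_3\,(z_1^2\,T+\bar z_1^2\,T'). \tag{23}$$

The matrices are those of the following weighted automaton on states $0,\dots,6$, with state 7 unused. Where no mark is mentioned, both marks are allowed.

| Transition | Letter | Weight |
|---|---|---|
| $0\to1$, $0\to2$ | $\vdash$ | $z_1^2+\bar z_1^2$ |
| $0\to6$ | $\vdash$ marked $\epsilon_1$ | $2^{\epsilon_1}z_1^2+2^{1-\epsilon_1}\bar z_1^2$ |
| $1\to1$, $6\to6$ | $a$, $b$, $\#$ | $1$ |
| $1\to6$ | $a$ or $b$, marked 0 | $1$ |
| $1\to2$, $2\to3$, $4\to5$, $5\to6$ | $\#$ | $1$ |
| $2\to2$ | $a$; $b$ | $1$; $2$ |
| $3\to3$ | $a$; $b$ | $1/2$; $1$ |
| $3\to6$ | $a$ marked 1 | $1$ |
| $1\to4$ | $b$ marked 1 | $1$ |
| $4\to4$ | $a$; $b$ | $1$; $1/2$ |
| $5\to5$ | $a$; $b$ | $2$; $1$ |
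| $6\to0$ | $\dashv$ | $z_2z_3$ |

On a marked trace, there is exactly one path from 0 to 0 for each site. Site 1 uses $0\to6$. Any other site marked 0 uses $1\to6$. An $a$ marked 1 uses states 2 and 3, and a $b$ marked 1 uses states 4 and 5. For $i\ge2$, the weight of the path is $z_2z_3(z_1^2+\bar z_1^2)2^{\epsilon_ic_i}$. Summing over the sites gives (23).

The support of $\pi$ is the regular set of marked traces $(\beta,\epsilon)$ such that $\beta\in L_o$ and $|\epsilon|\equiv o\pmod2$ for some $o$. Such a string receives probability $16^{-|\beta|}/\mathcal Z$, where $\mathcal Z$ is the finite normalizing constant. We apply Theorem 1 to this program.

By (23), every maximizer of $F$ has $z_2=z_3=1$. The numbers $T$ and $T'$ are at least 1 and differ by 1, so each is at most twice the other. For $1/2\le z_1<1$, it follows that

$$z_1^2T+\bar z_1^2T'\le\big(z_1^2+2(1-z_1)^2\big)T<T. \tag{24}$$

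Symmetrically, the left-hand side is less than $T'$ for $0<z_1\le1/2$. Therefore, the optimal vectors are those among

$$\theta^o=(\xi^\circ,o,1,1),\qquad o\in\{0,1\},$$

with the larger value of $F$.

Since $\ln T$ and $\ln T'$ are $O(|\beta|)$, the two series for $F$ converge absolutely, and we may group their terms by trace. Flipping $\epsilon_1$ exchanges the two parities of $|\epsilon|$. Hence (22) gives

$$F(1,1,1)-F(0,1,1)=\frac1{\mathcal Z}\Big(\sum_{\beta\in L_1}16^{-|\beta|}I(\beta)-\sum_{\beta\in L_0}16^{-|\beta|}I(\beta)\Big). \tag{25}$$

Only a balanced trace contributes. Thus (25) is positive if the machine halts with output 1, negative if it halts with output 0, and zero if it does not halt. This proves Theorem 3.

To close this section, we verify that the minimal *value* of (1) can be approximated, for any right-linear grammar and any finite-state source supported on its language. Given a rational $\lambda\in(0,1)$, consider the finitely many positive parameter vectors with a fixed, sufficiently large denominator. For every $\theta$, one of them satisfies $\theta'\ge(1-\lambda)\theta$ in each coordinate. A derivation of $w$ has at most $|w|$ steps, so

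$$H(p_C\|p_{\theta'})\le H(p_C\|p_\theta)-\ln(1-\lambda)\cdot E_{p_C}|w|.$$

At each such $\theta'$, the series (1) can be evaluated to any precision, because $-\ln p_{\theta'}(w)$ is at most a known multiple of $|w|$. A finite search therefore gives the minimal value, and a grammar attaining it, within any prescribed error. By Theorem 3, no computable choice of that error guarantees that the grammar found is near an optimal one.

## 6 Estimation Based on Finite Samples

In practice, an infinite distribution is often replaced by a large sample drawn from it. Theorem 3 limits what can be guaranteed about this method.

**Corollary 4.** *There is no computable function $N$ from finite-state sources to positive integers with the following property. Whenever $G$ has a unique optimal vector $\theta^*$ for $p_C$, then with probability at least $2/3$, all maximum-likelihood estimates from $N(p_C)$ independent sentences are at distance less than $1/2$ from $\theta^*$.*

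Suppose that $N$ exists, and apply it to the source of Section 5. By Theorem 1(c) and (24), every maximum-likelihood estimate from a sample has $z_1\in\{0,1\}$. Which values occur is decided by comparing the rational numbers $\prod T$ and $\prod T'$, with products taken over the sample.

Let $q$ be the probability that $\prod T>\prod T'$. If the machine halts with output 1, then $q\ge2/3$. If it halts with output 0, then $q\le1/3$. We can always compute $q$ within $1/10$, by enumerating samples until their total probability exceeds $9/10$. This separates the two outputs, a contradiction.

The mechanism of Section 4 also depends on the infinite support. For a finite sample, $\partial F/\partial y$ is a rational function. For each $x$, it changes sign only finitely often, so only finitely many barriers remain.

## 7 Application to Hidden Markov Models

Split each rule of (4) that generates several terminals into a chain of rules generating one terminal each. The first rule of the chain keeps the original probability, and each new nonterminal has a single rule. After adding a final state, we obtain an HMM with emissions on arcs, as defined in [1, Section 8]. It has 348 states, seven observation symbols, and no silent transitions.

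Its computations correspond one to one to the derivations of $G$, and it has the same free parameters, none of them tied. The Baum-Welch algorithm sets transition and emission probabilities to ratios of expected counts, and the product of these two ratios is (2).

Theorems 2 and 3 and Corollary 4 therefore hold for this fixed topology, with each arc parameterized by the joint probability of its transition and its symbol. The parameter $z_1$ is itself a transition probability. In particular, on the source of Section 4, the Baum-Welch algorithm with exact expectations fails to converge from every initialization that is positive on all the arcs of the topology.

## 8 Concluding Remarks

For distributions over trees, the passage from finite samples to infinite distributions preserves the closed form of the estimator [1]. We have shown that, for distributions over sentences, this passage changes the problem substantially, even for a fixed right-linear grammar and deterministic finite-state sources. The iteration may approach the optimal cross-entropy without approaching any grammar, and the optimal grammars cannot in general be approximated by an algorithm.

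Our constructions use a sparse topology and sources that lie outside the model. We leave open whether the same phenomena occur for fully connected HMMs, and whether the iteration always converges when the source is generated by the grammar being trained.
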